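# Exhaustive lag search in high-order dynamic Bayesian networks has the optimal exponent under SETH, even for a single gene

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** For $n$ genes with $k$ states observed at $N$ time points, the GlobalMIT⁺ algorithm finds an optimal dynamic Bayesian network of order $d$ in time roughly $(nd)^{\log_k N}$. Its $nd$ candidate parents are shifts of only $n$ sequences, so the dependence on $d$ might appear avoidable. Hardness results for unstructured data tables do not settle this question.

**Results:** Assuming the Strong Exponential Time Hypothesis (SETH), we prove that the worst-case exponent cannot be lowered to $(1-\varepsilon)\log_k N$. This holds for every fixed $k\ge2$, for the mutual information test (MIT) score at any fixed significance level, and for AIC and BIC. It holds for a single time series with $n\approx N^\mu$ and $d\approx N^\nu$, for any $\mu\ge0$ and $0<\nu\le1$, even if an additive error $N^{1-\delta}$ is allowed. In particular, choosing the best lags of one gene has complexity $N^{(1\pm o(1))\log_k N}$ under SETH when the order is part of the input. This is essentially the fourth power of the time that suffices for any first-order data set of the same size.

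**Conclusions:** Under SETH, the shift structure of a time series saves no constant factor in the worst-case exponent. Fast rules that preselect few lags, such as that of GlobalMIT\*, cannot guarantee to retain even a fixed fraction of an optimal parent set.

## Background

Dynamic Bayesian networks (DBNs) are a standard model for inferring gene regulation from time course data. If all edges point forward in time, the parents of each gene can be chosen separately. Dojer [1] showed that the penalty of a score then limits the size of the parent sets that must be examined. Vinh, Chetty, Coppel and Wangikar [2] applied this idea to the MIT score of de Campos [3], with regulatory delays of up to $d$ steps. Their algorithm, GlobalMIT⁺, examines roughly $(nd)^{\log_k N}$ sets per gene. To remove the cost of $d$ they also proposed GlobalMIT\*, which keeps one preselected lag per regulator.

Is the factor $d^{\log_k N}$ necessary? Related problems suggest that it might not be. The BIC-optimal context tree of a sequence can be found in linear time [4]. The relevant lags of a sparse mixture transition distribution model can be estimated efficiently under suitable conditions, even when the order is proportional to the sample size [5].

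The closest lower bound is due to Koivisto [6]. He proved that parent selection under MDL, BIC and AIC cannot be approximated in polynomial time within a ratio below 2, unless dominating sets of logarithmic size can be detected in polynomial time. That result concerns arbitrary tables and does not determine the exponent. For sequences, Bulteau, Froese and Niedermeier [7] proved hardness of choosing one circular shift for each of $s$ given strings, excluding an exponent $o(s)$ under the Exponential Time Hypothesis. Hardness is also known for spaced seed design [8]. We know of no earlier tight bound for selecting lags from a single series.

Copying a hard table into a series cannot give such a bound. A series of length $N$ has room for about $N/d$ records of $d$ attributes. Such a table can be solved in time about $d^{\log_k(N/d)}\le N^{\frac14\log_k N}$, and this cost collapses as $d$ approaches $N$. A tight bound must draw its hardness from the overlap between windows.

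This paper makes three contributions, all conditional on SETH: (i) we prove that the exponent of GlobalMIT⁺ is optimal, including its leading constant, even for one gene; (ii) we deduce limits on lag screening and on reductions to first-order learning; (iii) we determine the one-gene exponent to within two when the number of parents is bounded by a constant.

The construction borrows several classical devices. Splitting the variables of a formula into blocks follows Pătraşcu and Williams [9]. Storing truth values in residues modulo primes goes back to Stockmeyer and Meyer [10]. Unequal spacings are used to prevent accidental alignments, as in [7]. The new work lies in combining these so that one sequence serves as both target and regulator, while the score of every parent set remains under control.

## Methods

### Preliminaries

Fix $k\ge2$. The data are one time series $x_g(t)\in\{0,\dots,k-1\}$, for genes $1\le g\le n$ and times $0\le t<N$, together with an order $d\le N/2$. The series is *balanced* if every gene takes each state exactly $N/k$ times, as after quantile discretization.

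The times $d\le t<N$ are called *rows*. There are $N_e=N-d\ge2$ of them. We seek the parents of gene 1. Since network scores are sums over genes, a lower bound for this task also applies to learning the whole network.

A *parent set* $A$ is a set of pairs $(g,a)$ with lag $1\le a\le d$. At row $t$, the parent $(g,a)$ *reads* $x_g(t-a)$. The values read by the members of $A$ form the *context* of the row. The rows with a given context form a *cell*.

### The MIT scoring metric

For a set $U$ of rows, let $U_y$ be the number of $t\in U$ with $x_1(t)=y$. Put

$$\ell(U)=\sum_y U_y\ln\frac{|U|}{U_y},\qquad L(A)=\sum_{\text{cells }U}\ell(U).$$

Thus $L(A)$ is $N_e$ times the empirical conditional entropy of gene 1. The score to be minimized is

$$S(A)=2L(A)+u(|A|),$$

where the penalty $u$ may depend on $N_e$.

**Assumption 1.** *(penalty growth) We have $u(0)=0$, and there is a constant $c$ such that, with $\kappa=(2+\ln N_e)^c$,*

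$$k^s/\kappa\le u(s)-u(s-1)\le\kappa k^s\qquad(s\ge1).$$

For MIT, in the form of equations (4) and (5) of [2], the increment is the chi-square quantile $\chi_{\alpha,l}$ with $l=(k-1)^2k^{s-1}$ degrees of freedom. For fixed $0<\alpha<1$, the ratio $\chi_{\alpha,l}/l$ is positive and tends to 1, so the assumption holds. It also holds for AIC and BIC, whose increments are $2l$ and $l\ln N_e$. We fix a penalty satisfying Assumption 1 throughout.

Since $S(\emptyset)\le2N\ln k$, an optimal set has at most $\log_kN+O(\log\log N)$ members. Exhaustive search [1,2] therefore takes time

$$(nd+1)^{\log_kN+O(\log\log N)}N^{O(1)}.\tag{1}$$

In upper bounds, arithmetic on scores is charged at unit cost.

We use two standard facts. First, $\ell$ is nonnegative and, by concavity of entropy, superadditive. Hence

$$L(A)\ge\sum_j\ell(U^j)\quad\text{for disjoint sets }U^j\text{, each contained in a cell.}\tag{2}$$

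Second, empirical frequencies maximize the likelihood. For any conditional distribution $\pi$,

$$L(A)\le-\sum_{\text{rows }t}\ln\pi\bigl(x_1(t)\mid\text{context of }t\bigr).\tag{3}$$

Let $h$ be the binary entropy in nats. For $0<\beta\le1/2$ put $\lambda=1+\ln(1/\beta)$, so that $h(\beta)\le\beta\lambda$.

**Proposition 1.** *Let $U$ consist of $j$ rows with $x_1=1$ and $z$ rows with $x_1=0$.*

*(i) $\ell(U)\ge|U|h(\beta)-\lambda\bigl|j-\beta|U|\bigr|$.*

*(ii) Adding $|U|$ further rows with $x_1=0$ increases $\ell(U)$ by at least $j\ln2$.*

*Proof.* The concave function $h$ lies above its chords on $[0,\beta]$ and $[\beta,1]$. Their slopes have absolute value at most $h(\beta)/\beta\le\lambda$, which gives (i). For (ii), write $\ell(U)=j\ln(|U|/j)+z\ln(1+j/z)$. The first term grows by $j\ln2$, and the second is nondecreasing in $z$. ∎

### A set with small autocorrelation

We need a sparse set that is evenly spread and overlaps its own shifts little. Let $P$ be an odd prime and $1\le J\le P/2$ an integer. Define

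$$\Theta=\{t\in\mathbb Z_P:(t^2\bmod P)<J\},\qquad\beta=J/P,\qquad\eta=\sqrt P\,(1+\ln P)^2.$$

The following estimates are a standard application of Gauss sums.

**Proposition 2.** *(i) Every arithmetic progression $I\subseteq\{0,\dots,P-1\}$ satisfies $\bigl||I\cap\Theta|-\beta|I|\bigr|\le\eta$.*

*(ii) If $a\not\equiv0\pmod P$, then $|\Theta\cap(\Theta+a)|\le\beta^2P+\eta$.*

*Proof.* Write $e(y)=\exp(2\pi\mathrm iy/P)$. By summing geometric series, the Fourier coefficients of the indicator of a progression have total absolute value at most $1+\sum_{j\le(P-1)/2}1/j\le1+\ln P$. Let $c_y$ and $c'_y$ be these coefficients for $\{0,\dots,J-1\}$ and for $I$. Then $c_0=\beta$ and

$$|I\cap\Theta|=\sum_{y,z}c_yc'_z\sum_te(yt^2+zt).$$

The terms with $y=0$ contribute $\beta|I|$. Every other inner sum is a Gauss sum of modulus $\sqrt P$. This proves (i). Likewise,

$$|\Theta\cap(\Theta+a)|=\sum_{y,z}c_yc_z\sum_te\bigl(yt^2+z(t-a)^2\bigr).$$

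The term $y=z=0$ contributes $\beta^2P$. The inner sum vanishes if $y=-z\ne0$, and has modulus $\sqrt P$ if $y+z\neq0$. ∎

### Proposed construction

We turn a Boolean formula into a series in which each of $p$ parents encodes a block of variables. A clause depends on few residues of the lags, so it can be tested by patterns of short period. Such a test works for all lags at once and recurs at many rows.

A periodic target would be predictable from its own recent past, which would bypass the test. We therefore thin the target using $\Theta$. Up to lower-order factors, passing the test is then worth $\beta$ per row, while reading earlier target values is worth only $\beta^2$.

**Encoding assignments.** Let $F$ be a CNF formula whose clauses have between 1 and $w$ literals, where $w\ge3$. After adding unused variables, split the variables into $p$ blocks. Each block consists of $f\ge0$ *gene variables* and $r\ge1$ groups of $b$ *lag variables*. For each block $i$, add a clause $C_i=y\vee\neg y$ on one of its variables. Let $m$ be the resulting number of clauses.

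Choose distinct primes $q_1,\dots,q_r$ in $(2^b,2^{b+1})$, and put $D=q_1\cdots q_r$ and $n=2^f$. A gene $g$ and an integer $a$ define an assignment $\varphi_i(g,a)$ to block $i$. The gene variables receive the binary digits of $g-1$, and group $j$ receives the $b$ lowest binary digits of $a\bmod q_j$. By the Chinese remainder theorem, every assignment to the block arises with $a$ in any prescribed interval of $D$ consecutive integers.

We say that $\varphi_i(g,a)$ *satisfies* a clause $C$ if it makes a literal of $C$ true. Let $Q_C$ be the product of those $q_j$ for which $C$ has a variable in group $j$ of some block. Whether $\varphi_i(g,a)$ satisfies $C$ depends on $a$ only modulo $Q_C$. Moreover,

$$Q_C\mid D,\qquad Q_C\le Q:=2^{(b+1)w}.$$

**Slots and frames.** Choose a multiple $W\ge2D$ of $D$, a prime $P\in(W,2W]$, and an integer $J$ as above. Divide time into *slots* of length $W$. Define

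$$\rho_i=(p+2)i^2+i\quad(0\le i\le p+1),\qquad\rho=\rho_{p+1},\qquad d=\rho W.$$

The differences $\rho_i-\rho_j=(i-j)\bigl((p+2)(i+j)+1\bigr)$ with $i>j$ are all distinct. Indeed, the residue modulo $p+2$ determines $i-j$, and the quotient then determines $i+j$.

A *frame* consists of $2\rho+2$ consecutive slots, numbered from 0. Its slot $2\rho+1-\rho_i$ is called *station $i$*. Thus station 0 is the last slot, and slots $0,\dots,\rho$ contain no station.

For a clause $C$ we use three patterns.

- *Gate pattern.* In station $p+1$, set $x_1(t)=1$ when $Q_C\mid t$.
- *Clause pattern.* In station $i$, for $1\le i\le p$ and every gene $g$, set $x_g(t)=1$ when $\varphi_i(g,-t)$ satisfies $C$.
- *Target pattern.* In station 0, call $t$ *eligible* when $Q_C\mid t$. Call an eligible $t$ an *event* when $(t\bmod W)\in\Theta$. Set $x_1(t)=1$ at events.

All other entries of a frame are 0. The first two patterns have period $Q_C$ within each slot. Frames start at multiples of $D$, so a pattern looks the same in every frame that carries it. The last parameter is a repetition count $R\ge1$.

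> **Algorithm 1: The series associated with $F$**
>
> 1. Repeat $R$ times: for each clause $C$, append
>    - a *test frame* carrying all three patterns;
>    - a *gate decoy* carrying only the gate pattern;
>    - a *clause decoy* carrying only the clause pattern;
>    - $2w$ *filler frames*, in which $x_1=1$ throughout station $p+1$.
>
>    Call the result the *body*, and let $N_0$ be its length.
> 2. Append a *tail*: give each gene runs of the states $0,2,3,\dots,k-1,1$, in this order, so that each state occurs $2N_0$ times in total.

The series is balanced, and

$$N=2kN_0,\qquad N_0=Rm(2w+3)(2\rho+2)W.$$

Each run of 0s in the tail has length at least $N_0\ge2d$. The clause pattern occupies at most $w$ stations, so the fillers give gene 1 at least as many 1s in the body as any other gene. Consequently, all genes equal 1 throughout the final run of gene 1.

### Scores of parent sets

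For $0\le i\le p+1$, define the *band*

$$B_i=\{1\le a\le d:|a-\rho_iW|<W\}.$$

The bands are disjoint. A row in station 0 reads only its own frame, and it can read station $i$ only through a lag in $B_i$.

Call $A$ a *witness* if it consists of $p+2$ parents $(g_i,a_i)$ with $a_i\in B_i$, and the assignments $\varphi_i(g_i,a_i)$, $1\le i\le p$, together satisfy $F$. Put

$$L_0=h(\beta)\cdot\#\{\text{eligible rows}\},\qquad\Gamma=\frac{R\beta W\ln2}{Q},\qquad\xi=2\beta^2W+\eta,$$

$$E_1=5mR\lambda\xi,\qquad E_2=mR\lambda\eta+(N/W+k)D\ln(kN)+2.$$

Here $L_0$ is a baseline cost, $\Gamma$ is the cost of failing a test, and $E_1,E_2$ are error terms.

**Proposition 3.** *Every parent set $A$, of any size $s$, satisfies*

$$L(A)\ge L_0-(s+1)E_1.$$

*If $s\le p+2$ and $A$ is not a witness, then*

$$L(A)\ge L_0+\Gamma-(s+1)E_1.$$

*Both bounds also hold if the tail is omitted.*

*Proof.* Consider a test frame for a clause $C$. As $t$ runs through station 0, each parent crosses at most one slot boundary. The eligible rows therefore split into at most $s+1$ progressions of difference $Q_C$, on each of which every parent reads a fixed slot.

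Call an eligible row *dirty* if some parent in gene 1 reads an event, and *clean* otherwise. The clean rows of one progression form a *piece*. At a clean row, parents reading station 0 read 0. Every other slot of the frame has period $Q_C$. Hence each piece lies in a single cell.

By Proposition 2(i), the frame has at most $\beta W+\eta$ events. It thus has at most $s(\beta W+\eta)\le s\xi/\beta$ dirty rows. By Proposition 2(ii), at most $s(\beta^2P+\eta)\le s\xi$ events are dirty. Writing $j(U)$ for the number of events in a piece $U$, and applying Proposition 2(i) to each progression, we get

$$\sum_U\bigl|j(U)-\beta|U|\bigr|\le(s+1)\eta+s\xi+s\xi\le(3s+1)\xi.$$

Proposition 1(i) and $h(\beta)\le\beta\lambda$ now give

$$\sum_U\ell(U)\ge h(\beta)\,W/Q_C-(4s+1)\lambda\xi.$$

Summing over the $mR$ test frames,

$$\sum_{\text{all pieces }U}\ell(U)\ge L_0-4(s+1)mR\lambda\xi.\tag{4}$$

With (2), this proves the first claim.

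Now let $s\le p+2$ and suppose that $A$ is not a witness. At least one of the following cases applies.

*Case 1: $A$ has no lag in $B_0$.* Take a clause decoy for $C_1$. Its only nonzero slot is station 1, where $x_1=1$ throughout. All lags are at least $W$, so the $W$ rows of this station have the all-zero context. The $W$ rows in slot $\rho$ of the same frame also have the all-zero context, and they have $x_1=0$. These $2W$ rows form a set with $\ell=2W\ln2$. There are $R$ such sets, disjoint from each other and from the pieces. Including them in (2) adds at least $\Gamma$ to (4), as required.

In each remaining case we name a clause $C$ and one of its decoys.

*Case 2: $A$ has no lag in $B_{p+1}$.* No eligible row reads the gate pattern. Take any $C$ and its clause decoy.

*Case 3: $A$ has no lag in $B_i$, for some $1\le i\le p$.* The clause pattern of $C_i$ is confined to station $i$, which no eligible row reads. Take $C=C_i$ and its gate decoy.

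*Case 4: $A$ has exactly one member $(g_i,a_i)$ in each band, and the decoded assignment violates a clause $C$.* Let $t$ be eligible in a test frame for $C$, and let $1\le i\le p$. Only $(g_i,a_i)$ can read station $i$. It reads a 1 there only if $\varphi_i(g_i,a_i-t)$ satisfies $C$. This is impossible, because $Q_C\mid t$ and $C$ is violated. Take the gate decoy of $C$.

In Cases 2–4, pair each test frame for $C$ with the named decoy in the same repetition. A clean row reads no 1 from the patterns missing in the decoy. The row at the same position of the decoy therefore has the same context, and it has $x_1=0$. Enlarge each piece of these test frames by the corresponding decoy rows. The enlarged sets remain disjoint, and each still lies in a cell.

Each of the $R$ test frames for $C$ contains at least $\beta W/Q-(s+1)\xi$ clean events. By Proposition 1(ii), the sum in (4) grows by at least $\Gamma-R(s+1)\xi$. The second claim follows from (2). ∎

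**Proposition 4.** *Suppose that $F$ is satisfiable, and that either $p>w$ or the tail is omitted. Then some set $A^*$ of $p+2$ parents has $L(A^*)\le L_0+E_2$.*

*Proof.* Encode a satisfying assignment by *block parents* $(g_i,a_i)$, $1\le i\le p$, with $\rho_iW\le a_i<\rho_iW+D$. Add the *gate parent* $(1,d)$ and the parent $(1,D)$ to obtain $A^*$.

Say that a row *fires* if the gate parent reads 1 and the number of block parents reading 1 is between 1 and $w$. Consider the following predictor, which depends only on the context. At a firing row, it predicts 1 with probability $\beta$ and 0 otherwise. At any other row, it predicts $x_1(t-D)$ with certainty.

Call a row *exceptional* if it is among the first $D$ times of a slot or of a tail run of gene 1. There are at most $(N/W+k)D$ such rows. At a nonexceptional row in slot $\tau$ of the series, block parent $i$ reads slot $\tau-\rho_i$ and the gate parent reads slot $\tau-\rho$.

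We claim that a nonexceptional row $t$ fires if and only if it is eligible. If $t$ is eligible for $C$, the gate parent reads 1. Block parent $i$ reads 1 exactly when its block satisfies $C$, which holds for between 1 and $w$ blocks. So $t$ fires.

Conversely, suppose that $t$ fires. If $t-d$ were in the tail, it would be in the final run of gene 1. All $p>w$ block parents would then read 1, a contradiction. Hence $t-d$ is in the body, and every parent reads either the body or the runs of 0s that follow it.

The gate parent and some block parent $i$ both read a 1, so both read stations. These stations are at most $\rho$ slots apart, whereas stations of different frames are at least $\rho+2$ slots apart. They are thus stations $j$ and $j'$ of one frame, with

$$\rho_j-\rho_{j'}=\rho_{p+1}-\rho_i.$$

Distinctness of differences gives $j=p+1$ and $j'=i$. Therefore $t$ lies in station 0. Only test frames have 1s in both station $p+1$ and station $i$. Finally, the gate pattern gives $Q_C\mid t-d$, so $t$ is eligible. This proves the claim.

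At a nonexceptional row that is not eligible, we have $x_1(t)=x_1(t-D)$. In station 0 of a test frame, this holds because neither time is eligible. Elsewhere in the body it follows from periodicity. In the tail, both times lie in one run.

The predictor thus incurs no loss on these rows. By Proposition 2(i), its total logarithmic loss on the nonexceptional eligible rows is at most

$$L_0+\bigl(\#\{\text{events}\}-\beta\,\#\{\text{eligible rows}\}\bigr)\ln\frac{1-\beta}{\beta}\le L_0+mR\lambda\eta.$$

Mix the predictor with the uniform distribution, giving the latter weight $1/N$. This adds at most $2/N$ per nonexceptional row and limits the loss on each exceptional row to $\ln(kN)$. Now apply (3). ∎

### Complexity analysis

**Assumption 2.** *(SETH [11]) For every $\varepsilon>0$ there is a width $w$ such that satisfiability of $w$-CNF formulas on $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$.*

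We consider deterministic algorithms. The same proofs exclude bounded-error algorithms under the randomized form of SETH.

**Theorem 1.** *Fix $k\ge2$, rationals $\mu\ge0$ and $0<\nu\le1$, and $\varepsilon,\delta\in(0,1)$. Under Assumptions 1 and 2, no algorithm running in time*

$$O\bigl((nd)^{(1-\varepsilon)\log_kN}\bigr)$$

*finds a parent set with score at most $\min_AS(A)+N^{1-\delta}$ for every balanced series satisfying*

$$|\log_Nn-\mu|\le\delta,\qquad|\log_Nd-\nu|\le\delta,\qquad d\le N/2.$$

*For $\mu=0$, this holds even if $n=1$.*

*Proof.* Fix $w\ge3$. Let $F$ be a $w$-CNF formula with $v$ variables and no repeated or empty clauses. We may assume that $v$ is large. Implied constants may depend on $w$ and on the fixed parameters.

*Parameters.* For a large integer $p$, put

$$M=k^p,\qquad\Lambda=2^{\lceil\sqrt p\,\rceil},\qquad b=\lceil2\log_2p\rceil,$$

$$f=\lceil\mu\log_2M\rceil,\qquad r=\left\lfloor\frac{\log_2(M^\nu/\Lambda)}{b+1}\right\rfloor.$$

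Note that $\Lambda=M^{o(1)}$, while $\Lambda$ outgrows every power of $p$. The blocks can hold $p(f+rb)=(1+o(1))(\mu+\nu)p^2\log_2k$ variables. Choose the least $p$ for which this capacity is at least $v$. Then $p>w$ and

$$v=(1+o(1))(\mu+\nu)p^2\log_2k.\tag{5}$$

The interval $(2^b,2^{b+1})$ contains $\Omega(p^2/\log p)$ primes, which exceeds $r$. Any choice of $r$ of them gives $D\le M^\nu/\Lambda$. Let $W$ be the least multiple of $D$ that is at least $M^\nu\Lambda^3$. Put $R=\lceil M^{1-\nu}\rceil$ and $J=\lceil P/\Lambda^2\rceil$.

Up to constant factors, $RW$ equals $M\Lambda^3$ and $\beta$ equals $\Lambda^{-2}$. The quantities $m$, $Q$, $\rho$, $\lambda$, $\ln N$ and $\kappa$ are all at most $p^{O(1)}$. Hence

$$N=M^{1+o(1)},\qquad d=M^{\nu+o(1)},\qquad n=M^{\mu+o(1)},\tag{6}$$

with $n=1$ if $\mu=0$. The series meets the restrictions of the theorem and can be built in time $2^{O(p)}=2^{o(v)}$.

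Each of $R\beta^2W$, $RD$ and $R\eta=M^{1-\nu/2+o(1)}$ is $O(M/\Lambda)$. Also $N/W\le Rp^{O(1)}$. This yields three separated scales:

$$E_1,E_2\le p^{O(1)}\frac M\Lambda,\qquad u(p+2)\le p^{O(1)}M,\qquad\Gamma\ge\frac{M\Lambda}{p^{O(1)}}.\tag{7}$$

*The gap.* Suppose that $F$ is satisfiable, and take $A^*$ from Proposition 4. Let $A$ be any set of size $s$ that is not a witness. If $s\le p+2$, Proposition 3 and (7) give

$$S(A)-S(A^*)\ge2\Gamma-2(p+3)E_1-2E_2-u(p+2)\ge M.$$

If $s\ge p+3$, then $u(s)-u(p+2)\ge k^s/\kappa$. Since $k^s/(s+1)$ is increasing,

$$S(A)-S(A^*)\ge(s+1)\left(\frac{k^{p+3}}{(p+4)\kappa}-2E_1-2E_2\right)\ge\frac M\kappa.$$

In both cases the difference is at least $N^{1-o(1)}$, which exceeds $N^{1-\delta}$. Thus, when $F$ is satisfiable, every set within $N^{1-\delta}$ of the optimum is a witness. When $F$ is unsatisfiable, no witness exists.

*Running time.* To decide $F$, run the supposed algorithm and check whether its output is a witness. By (5) and (6),

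$$(nd)^{\log_kN}=2^{(1+o(1))v}.\tag{8}$$

The total time is therefore $O(2^{(1-\varepsilon/2)v})$ for every fixed $w$. This contradicts Assumption 2. ∎

## Results and discussion

Throughout this section, $k\ge2$ is fixed and Assumptions 1 and 2 are in force.

### A single gene

**Corollary 1.** *Given one sequence of length $N$ and an order $d\le N/2$, an optimal set of lags can be found in time $N^{(1+o(1))\log_kN}$. For no $\varepsilon>0$ can it be found in time $O(N^{(1-\varepsilon)\log_kN})$.*

*Proof.* The upper bound is (1). For the lower bound, assume $\varepsilon<1$ and apply Theorem 1 with $\mu=0$, $\nu=1$ and $\delta=\varepsilon/2$. On those inputs $N^{1-\varepsilon}\le d^{1-\varepsilon/2}$. ∎

A weaker hypothesis already excludes polynomial time. By (8) with $w=3$, an $N^{o(\log N)}$ algorithm for one gene would solve 3-SAT in time $2^{o(v)}$.

### Comparison with first-order networks

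Consider a first-order data set with $n'$ genes, $N'$ time points and $Z=n'N'$ entries. We have $\log_k(n'+1)\log_kN'\le\frac14\log_k^2(2Z)$. By (1), its optimal network can be found in time

$$Z^{(1/4+o(1))\log_kZ}.\tag{9}$$

By Corollary 1, high-order learning needs essentially the fourth power of this time on inputs of equal size.

One gene of order $d$ can be rewritten as a first-order data set by treating its $d$ shifts as separate genes. This uses $O(N^2)$ entries. Although these entries are highly redundant, the expansion cannot be substantially reduced.

**Corollary 2.** *Fix $0<\varepsilon<1$. Optimal lags for one gene cannot be found in time $N^{o(\log N)}$, even with an oracle that returns optimal networks for $k$-state first-order data sets with at most $N^{2-\varepsilon}$ entries.*

*Proof.* By (9), each query can be answered in time $N^{((1-\varepsilon/2)^2+o(1))\log_kN}$. Answering all queries in this way would contradict Corollary 1. ∎

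### Lag screening and the GlobalMIT\* algorithm

GlobalMIT\* makes two restrictions [2, Assumption 6]. Each regulator may act at only one lag, and that lag is fixed in advance by pairwise mutual information. The next result shows that the first restriction alone saves no constant factor in the exponent. It also shows that no fast replacement for the second can have a worst-case guarantee, even if it keeps many lags.

**Corollary 3.** *Fix $0<\gamma<1$, and consider balanced series with $n\le\log_kN$ and $\sqrt N\le d\le N/2$. No algorithm running in time $O(N^{(1-\gamma)\log_kN})$ can always list at most $d^{1-\gamma}$ lags per gene so that some optimal parent set has at least a fraction $\gamma$ of its members on the lists. The same holds if the optimum is taken only over sets with at most one lag per gene.*

*Proof.* Take the one-gene series from the proof of Theorem 1 with $\nu=1$. Make $n=p+2\le\log_kN$ identical copies of the gene. Suppose that $F$ is satisfiable.

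The value $L(A)$ depends only on the set of lags in $A$, and $u$ is strictly increasing. An optimal one-gene set is a witness, so its $p+2$ lags can be assigned to distinct copies. Both new problems therefore have the same minimum as the one-gene problem. In either problem, an optimal set has distinct lags, and these lags form a witness.

Given the lists, put $j=\lceil\gamma(p+2)\rceil$. Enumerate all choices of $j$ listed lags and $p+2-j$ arbitrary lags. By (5) and (6), their number is at most

$$(nd^{1-\gamma})^j\,d^{\,p+2-j}\le2^{(1-\gamma^2+o(1))v}.$$

One of them is a witness if and only if $F$ is satisfiable. Producing the lists takes time $2^{(1-\gamma+o(1))v}$. As $w$ is arbitrary, this contradicts Assumption 2. ∎

### Bounded in-degree

Implementations often impose a constant limit on the number of parents. Most of the cost of enumeration remains necessary.

**Theorem 2.** *Fix $s\ge4$ and $\varepsilon>0$. For one gene, not necessarily balanced, the best set of at most $s$ lags can be found with $O(N^s\log N)$ arithmetic operations. It cannot be found in time $O(N^{s-2-\varepsilon})$.*

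*Proof.* Fix at most $s-1$ lags. As a function of one further lag, each of the constantly many counts that determine the score is a cross-correlation of two binary sequences. The fast Fourier transform computes all of them in $O(N\log N)$ operations. This gives the upper bound.

For the lower bound, start from a $w$-CNF formula on $v$ variables and omit the tail. Take $p=s-2$, $f=0$, $R=1$ and

$$b=\lceil2\log_2v\rceil,\quad r=\lceil v/(pb)\rceil,\quad\Lambda=2^{\lceil\sqrt v\,\rceil},\quad W=D\Lambda^2,\quad J=\lceil P/\Lambda\rceil.$$

Then $D$ and $N$ are both $2^{(1+o(1))v/p}$. The terms $E_1$, $E_2$ and $u(s)$ are at most $Dv^{O(1)}$, whereas $\Gamma\ge D\Lambda/v^{O(1)}$. By Propositions 3 and 4, for large $v$ a best set of at most $s$ lags is a witness exactly when the formula is satisfiable.

Building the series takes time $N^{1+o(1)}\le2^{(1/2+o(1))v}$. The supposed algorithm takes time $2^{(1-\varepsilon/p+o(1))v}$. Neither saving depends on $w$, which contradicts Assumption 2. ∎

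### Scope of the results

These bounds are conditional, asymptotic and worst-case. They concern optimizing a score when the order grows as a power of the series length. They do not predict running times on short expression series with small $d$, such as those analysed in [2]. They also do not exclude efficient recovery of lags under a generative model, as in [5].

## Conclusion

Under SETH, the exponent $\log_kN$ of GlobalMIT⁺ is optimal up to a factor $1+o(1)$ when the order is polynomially large in $N$. One balanced profile of one gene is enough to force this cost, for MIT, AIC and BIC alike. Substantially faster methods must therefore restrict the data or give up near-optimality of the score.

Two questions remain open. The first is whether the additive error $N^{1-\delta}$ in Theorem 1 can be raised to a small constant multiple of $N$. The second is the exact one-gene exponent for in-degree $s$, which Theorem 2 places between $s-2$ and $s$.
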